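\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\title{Zero-Error Capacity under a State-Myopic Encoder is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

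\begin{document}
\maketitle

\begin{abstract}
We study deterministic codes for a finite arbitrarily varying channel (AVC) whose encoder has a partial, non-causal view of the state. With randomized codes, this \emph{state-myopic} model has a single-letter capacity. We show that with deterministic codes and the maximum probability of error criterion, no algorithm which takes the channel and its alphabets as input approximates the capacity to within any fixed additive constant. This holds without cost constraints, with an observation that is a function of the state, and both for deterministic AVCs and for AVCs whose transition probabilities are all positive. In particular, the zero-error capacity of the discrete memoryless Gel'fand-Pinsker channel without feedback is uncomputable. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick. Its main device is a channel component which carries a negligible share of the rate while the adversary keeps to one mode of attack, and which reveals the whole message when the adversary mixes modes.
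\end{abstract}

\section{Introduction}\label{sec:intro}

A transmitter wishes to send a message over a memoryless channel $W_{Y|X,S}$ whose state sequence $\vec{S}$ is picked by an adversary. Before transmitting, it sees the output $\vec{Z}$ of a second memoryless channel $P_{Z|S}$ with input $\vec{S}$. This is the arbitrarily varying channel (AVC) with a \emph{state-myopic} encoder of Budkuley and Jaggi~\cite{bj}. They found a single-letter formula for its randomized coding capacity, and showed that private randomness at the encoder gives the same capacity whenever it gives a positive one. They left deterministic codes open, noting that the usual way of extracting such a code seems to fail. In this work we show that, under the maximum probability of error criterion, the deterministic coding capacity cannot be computed, even approximately.

The model lies between the classical AVC~\cite{bbt}, where the encoder sees nothing, and the adversarial form of the Gel'fand-Pinsker problem~\cite{gp}, where $Z=S$. For $Z=S$, Ahlswede~\cite{ahl86} obtained a single-letter deterministic coding capacity. For constant $Z$, the problem contains Shannon's zero-error capacity~\cite{shannon,ahl70}. Whether the Shannon capacity of a graph is computable is, to our knowledge, open (see~\cite{al06,bd}). In between lies the zero-error capacity of the Gel'fand-Pinsker channel. Bracher and Lapidoth~\cite{bl} determined it in the presence of feedback, and showed that it can be smaller without feedback.

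Uncomputability is known for the capacity of channels with memory~\cite{ep}, and undecidability for network coding and conditional independence implication~\cite{li,ky}. Those results encode a computation in the memory or in the network. Boche and Deppe~\cite{bd} study zero-error capacity when the transition probabilities are computable reals, so that even the support of the channel cannot be decided. Our channels have one sender, one receiver and no memory, and they are given exactly by finite tables.

A natural plan is to give the adversary several modes of attack, each testing one property of the code. The difficulty is that the adversary may change modes from letter to letter, and so may play any mixture of the tests. We remove this freedom with graphs of the kind that Alon~\cite{alon} and Alon and Lubetzky~\cite{al07} built from the theorem of Frankl and Wilson~\cite{fw}. Each graph has small Shannon capacity, but any two of them together identify a vertex. We place a vertex on every edge of an expander and transmit it at both ends of the edge. An adversary who mixes modes then exposes the message. What remains is the task of choosing one map with several simultaneously small images. We show that this task can force the encoder to implement permutations of the time indices, and can check prescribed relations among them. The undecidability theorem for subgroup tests~\cite{bclv,bcv} then applies.

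Section~\ref{sec:setup} fixes the notation and the model. Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them, apart from one lemma which is proved in the Appendix. Section~\ref{sec:discussion} discusses special cases and open questions.

\section{Notation and Problem Setup}\label{sec:setup}

\subsection{Notation}
Logarithms and entropies are to base $2$, and $[n]:=\{1,\dots,n\}$. Vectors are in boldface, and random vectors are in upper case. A map defined on letters acts on vectors coordinatewise. We write $\oplus$ for addition modulo $2$ and $d_H$ for Hamming distance. The \emph{density} of a subset of a finite set is its probability under the uniform distribution. An \emph{isometry} of $\{0,1\}^n$ is a map of the form $\sigma(\vec{x})_i=x_{\pi(i)}\oplus o_i$, where $\pi$ is a permutation of $[n]$ and $\vec{o}$ is a fixed binary vector.

\subsection{Problem Setup}
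The alphabets $\cX,\cS,\cY,\cZ$ are finite, the channels $W=W_{Y|X,S}$ and $P=P_{Z|S}$ are memoryless, and there are no cost constraints. An $(n,R)$ \emph{deterministic code} has a set of at least $2^{nR}$ messages, an encoder $\psi$ which maps a message $m$ and an observation $\vec{z}\in\cZ^n$ to an input in $\cX^n$, and a decoder $\phi$ defined on $\cY^n$. Its maximum probability of error is
\[
P_e^{(n)}:=\max_m\max_{\vec{s}\in\cS^n}\bbP\big(\phi(\vec{Y})\neq m\mid m,\vec{s}\big).
\]
The \emph{deterministic coding capacity} $C_d(W,P)$ is the supremum of the rates $R$ for which there are $(n,R)$ codes with $P_e^{(n)}\to0$ as $n\to\infty$.

We call $(W,P)$ \emph{deterministic} if $Y$ is a function of $(X,S)$ and $Z$ is a function of $S$. Then $P_e^{(n)}$ is $0$ or $1$, and it can be made $0$ exactly when no output sequence can arise from two different messages. Thus $C_d(W,P)$ is a zero-error capacity.

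For $0<\zeta<1$, let $W^\zeta$ be the channel which replaces the output of $W$, with probability $\zeta$, by a uniform element of $\cY$. All its transition probabilities are positive. If $(W,P)$ is deterministic, then
\begin{equation}\label{eq:degraded}
C_d(W^\zeta,P)\leq C_d(W,P).
\end{equation}
Indeed, two messages which can produce the same output of $W$ can produce the same output distribution of $W^\zeta$, and this forces $P_e^{(n)}\geq1/2$.

\section{The Main Results}\label{sec:results}

\begin{theorem}\label{thm:main}
There is an algorithm which, given a Turing machine and an integer $G\geq1$, outputs a deterministic pair $(W,P)$ and rational numbers $R_0$ and $\zeta\in(0,1)$ with the following properties.
\begin{enumerate}[(i)]
\item If the machine halts, then $C_d(W,P)$ and $C_d(W^\zeta,P)$ are at least $R_0+G$.
\item If it does not halt, then both are at most $R_0$.
\end{enumerate}
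Hence no algorithm approximates $C_d$ to within any fixed additive constant, either on all deterministic pairs or on all pairs with deterministic $P$ and positive rational $W$.
\end{theorem}

\begin{corollary}\label{cor:gp}
Consider finite memoryless channels with rational transition probabilities and i.i.d.\ uniform states known non-causally at the encoder only. No algorithm approximates their zero-error capacity without feedback to within any fixed additive constant.
\end{corollary}
\begin{IEEEproof}
Given a deterministic pair, let $\tilde W(y|x,z)$ be the average of $W(y|x,s)$ over the states $s$ with observation $z$, discarding observations that never occur. A code has zero error on the Gel'fand-Pinsker channel $\tilde W$ if and only if it has zero error on $(W,P)$.
\end{IEEEproof}

The proof of Theorem~\ref{thm:main} passes through a combinatorial problem. An \emph{image system} consists of finite sets $\cU$ and $\cV$, a surjection $g_0:\cU\to\cV$, maps $g_1,\dots,g_k:\cU\to\{0,1\}^\beta$ called \emph{views}, and integer \emph{budgets} $r_1,\dots,r_k\in[0,\beta]$. Here $k,\beta\geq1$. A \emph{lift} of length $n$ is a map $f:\cV^n\to\cU^n$ with $g_0(f(\vec{v}))=\vec{v}$ for all $\vec{v}$. It need not act coordinatewise. A lift of any length $n\geq1$ is an \emph{$\epsilon$-solution} if
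\begin{equation}\label{eq:solution}
\big|g_j(f(\cV^n))\big|\leq2^{n(r_j+\epsilon)}\qquad\text{for all }j\in[k].
\end{equation}
Applying an $\epsilon$-solution to consecutive blocks gives an $\epsilon$-solution of every multiple of its length.

\begin{theorem}\label{thm:transfer}
Given an image system, a rational $\epsilon\in(0,1)$ and an integer $G\geq1$, one can compute a deterministic pair $(W,P)$ and rational numbers $R_0$ and $\zeta\in(0,1)$ such that $C_d(W^\zeta,P)\geq R_0+G$ if the system has a $0$-solution, and $C_d(W,P)\leq R_0$ if it has no $\epsilon$-solution.
\end{theorem}

\begin{theorem}\label{thm:images}
Given a Turing machine, one can compute an image system and a rational $\epsilon\in(0,1)$ such that the system has a $0$-solution if the machine halts, and has no $\epsilon$-solution otherwise.
\end{theorem}

Theorems~\ref{thm:transfer} and~\ref{thm:images}, together with~\eqref{eq:degraded}, give Theorem~\ref{thm:main}.

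\medskip
\noindent\emph{Remarks:}\\
{\it
1. Theorem~\ref{thm:main} rules out every general formula for $C_d$ that can be evaluated to a prescribed accuracy. This includes the usual single-letter and finite-letter expressions with computable cardinality bounds.\\
2. For deterministic pairs, the shortest block length of a zero-error code with rate at least $C_d-1$ is not bounded by any computable function of the pair. Otherwise an exhaustive search up to that length would approximate $C_d$, since the rate of every zero-error code is a lower bound on $C_d$.
}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:transfer}}

We construct the channel, prove the converse, and then prove achievability.

\subsubsection{The channel}
There is an absolute integer constant $D$ with the following property. For every $n\geq2$ there is a loopless multigraph $\cG_n$ on $[n]$, of maximum degree at most $D$, such that
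\begin{equation}\label{eq:expander}
\text{at least $|I|$ edges leave each set $I\subseteq[n]$ with $|I|\leq n/2$.}
\end{equation}
One takes bounded-degree expanders~\cite{hlw} and repeats every edge a constant number of times.

Put $\eta:=\epsilon/(16\beta)$ and $\zeta:=\eta/(12D)$. For an integer $L$, put
\[
N:=\left\lceil\frac{4(L\beta+D)}{\eta}\right\rceil,\qquad
l_j:=Lr_j+\lceil2\eta L\beta\rceil+2,\qquad
\theta:=D\,2^k\big\lceil\sqrt N\big\rceil\big\lceil\log(N+1)\big\rceil .
\]
Since $\theta=o(L)$, we can compute an $L$ with
\begin{equation}\label{eq:L}
\theta+4\leq L\epsilon/8\qquad\text{and}\qquad G\leq L\epsilon/2 .
\end{equation}
Let $R_0:=L\beta-3L\epsilon/4$. By Bertrand's postulate there are distinct primes $p_1,\dots,p_k$ in $(\sqrt N,2^k\sqrt N]$. Let $\cZ:=\cV^L$ and $\cT:=\{0,1\}^{L\beta}$. A \emph{register} is a map $\tau:\cT\to\cT$, which stores a symbol $\tau(\xi)$ at each address $\xi$.

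\begin{itemize}
\item An input is $x=(f,t,\omega_1,\dots,\omega_k,v_1,\dots,v_D)$. Here $f$ is a lift of length $L$ and $t\in\cT$ is a data symbol. The $\omega_j\in\{0,1\}^{l_j}$ are \emph{tags} and the $v_\alpha\in\{0,1\}^N$ are \emph{probes}.
\item A state is $s=(z,j,\tau,e_1,\dots,e_D)$. Here $z\in\cZ$, $j\in[k]$ is the \emph{mode}, $\tau$ is a register, and each $e_\alpha\in\{0,1\}^N$ has weight divisible by $p_j$. The encoder observes $z$.
\item Let $\tau'$ be the register obtained from $\tau$ by writing $t$ at the address $g_j(f(z))\in\cT$. The output is
\[
y=\big(j,\ \tau',\ \omega_j,\ \{v_1,v_1\oplus e_1\},\dots,\{v_D,v_D\oplus e_D\}\big),
\]
where the last $D$ entries are unordered sets.
\end{itemize}
The decoder is not told the address. Two probes $v,v'$ can produce the same set in mode $j$ if and only if $p_j$ divides $d_H(v,v')$. In that case we call them \emph{$j$-confusable}.

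\subsubsection{Converse}
We use only state sequences in which the mode is constant. The first claim bounds what the probes can then convey. It is an instance of the rank bound of Haemers~\cite{haemers}, in the polynomial form of~\cite{alon}.

\begin{claim}\label{claim:rank}
Consider a family of sequences of $Dn$ probes, no two members of which are $j$-confusable in every coordinate. The family has at most $2^{n\theta}$ members.
\end{claim}
\begin{IEEEproof}
Over $\mathbb{F}_{p_j}$, the matrix with entries $1-d_H(v,v')^{p_j-1}$ equals $1$ on $j$-confusable pairs and $0$ elsewhere. Each column is a multilinear polynomial of degree less than $p_j$ in $v\in\{0,1\}^N$. So the rank is at most $(N+1)^{p_j-1}\leq2^{\theta/D}$. The family indexes an identity submatrix of the $Dn$-th tensor power.
\end{IEEEproof}

The second claim says that a message which uses many address sequences occupies much of the output space. The induction is of the kind used for the Hamming bound under localized errors (cf.~\cite{abp}). For a set $\cD$ of sequences of $n$ registers, let $\cI(\cD)$ be the set of $\boldsymbol{\xi}\in\cT^n$ for which there is a $\vec{t}\in\cT^n$ with
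\[
\{\boldsymbol{\tau}:\tau_i(\xi_i)=t_i\text{ for all }i\in[n]\}\subseteq\cD .
\]

\begin{claim}\label{claim:volume}
The density of $\cD$ is at least $|\cI(\cD)|\,(2|\cT|)^{-n}$.
\end{claim}
\begin{IEEEproof}
We use induction on $n$, the case $n=0$ being trivial. Let $\tau$ be a uniformly random register, and let $\cD_\tau:=\{\boldsymbol{\tau}':(\tau,\boldsymbol{\tau}')\in\cD\}$. Fix $\boldsymbol{\xi}'\in\cT^{n-1}$, and let $u\leq|\cT|$ be the number of addresses $\xi$ with $(\xi,\boldsymbol{\xi}')\in\cI(\cD)$. For each such $\xi$ there is a symbol $t_\xi$ such that $\tau(\xi)=t_\xi$ implies $\boldsymbol{\xi}'\in\cI(\cD_\tau)$. These $u$ events are independent, and each has probability $1/|\cT|$. Hence
\[
\bbP\big(\boldsymbol{\xi}'\in\cI(\cD_\tau)\big)\geq\frac{u}{|\cT|}-\binom u2\frac1{|\cT|^2}\geq\frac{u}{2|\cT|}.
\]
Summing over $\boldsymbol{\xi}'$ gives $\bbE|\cI(\cD_\tau)|\geq|\cI(\cD)|/(2|\cT|)$. The density of $\cD$ is the expected density of $\cD_\tau$, so the induction hypothesis finishes the proof.
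\end{IEEEproof}

Suppose that there is no $\epsilon$-solution, and take a zero-error $(n,R)$ code for $(W,P)$. Let $f_{m,\vec{z},i}$ be the lift in the $i$-th letter of $\psi(m,\vec{z})$. For each message $m$, the map
\[
F_m(\vec{z}):=\big(f_{m,\vec{z},1}(z_1),\dots,f_{m,\vec{z},n}(z_n)\big)
\]
is a lift of length $Ln$. It therefore violates~\eqref{eq:solution} for some view. So there is a $j$ such that at least $2^{nR}/k$ messages satisfy
\begin{equation}\label{eq:large}
\big|g_j(F_m(\cZ^n))\big|>2^{nL(r_j+\epsilon)} .
\end{equation}

Let $\cD_m$ be the set of register sequences which can be received when $m$ is sent and the mode is always $j$. The adversary controls $\vec{z}$ and every entry that is not overwritten, so $\cI(\cD_m)\supseteq g_j(F_m(\cZ^n))$.

Next, fix a register sequence. For every $m$ such that $\cD_m$ contains it, choose a state sequence in mode $j$ which produces it, and consider the corresponding input. If two of these inputs have the same sequence of $j$-th tags, their probes cannot be $j$-confusable in every coordinate. Otherwise the adversary could choose the vectors $e_\alpha$, which the encoder does not see, to make the two outputs equal. By Claim~\ref{claim:rank}, the register sequence lies in at most $2^{n(l_j+\theta)}$ of the sets $\cD_m$.

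We now add the densities of the sets $\cD_m$. By Claim~\ref{claim:volume} and~\eqref{eq:large},
\[
\frac{2^{nR}}{k}\,2^{nL(r_j+\epsilon)}\,2^{-n(L\beta+1)}\leq2^{n(l_j+\theta)} .
\]
Since $l_j-Lr_j\leq L\epsilon/8+3$, it follows from~\eqref{eq:L} that
\[
R\leq L\beta-L\epsilon+L\epsilon/8+\theta+4+\frac{\log k}{n}\leq R_0+\frac{\log k}{n}.
\]
Thus $C_d(W,P)\leq R_0$.

\subsubsection{Achievability}
Suppose that there is a $0$-solution. Let $n\geq2$ be a multiple of its length; other block lengths are handled by ignoring a bounded number of channel uses. Let $F$ be a $0$-solution of length $Ln$, viewed as a map on $\cZ^n$. We achieve the rate $R:=(1-\eta)L\beta-1$, which is at least $R_0+G$ by~\eqref{eq:L}.

We use the Gilbert bound in the following form. Let $0<a\leq n'$. Over an alphabet of size $K$, there are at least $K^a2^{-n'}$ words of length $n'$, any two of which agree in fewer than $a$ places. This follows by greedy selection, since a word agrees in at least $a$ places with at most $2^{n'}K^{n'-a}$ words.

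\smallskip
\noindent\emph{Code design:}
\begin{itemize}
\item Give each message $m$ a data word $\vec{t}(m)\in\cT^n$, so that distinct messages have words agreeing in fewer than $(1-\eta)n$ places. The Gilbert bound allows at least $2^{nR}$ messages.
\item For each $j$, give each $\boldsymbol{\xi}\in g_j(F(\cZ^n))$ a tag word $\boldsymbol{\omega}_j(\boldsymbol{\xi})\in(\{0,1\}^{l_j})^n$, again with pairwise agreement less than $(1-\eta)n$. This is possible because $(1-\eta)l_j-1\geq Lr_j$.
\item Give each message $m$ a labelling of the edges of $\cG_n$ by elements of $\{0,1\}^N$, so that distinct messages have labellings agreeing on fewer than $\eta n/4$ edges. This is possible because $\cG_n$ has between $n/2$ and $Dn$ edges, and $N\eta/4-D\geq L\beta$.
\item At each vertex of $\cG_n$, assign distinct slots in $[D]$ to the incident edges.
\end{itemize}

\noindent\emph{Encoder operations:}
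Given $m$ and $\vec{z}$, the input at time $i$ consists of the following.
\begin{itemize}
\item Any lift of length $L$ which maps $z_i$ to the $i$-th block of $F(\vec{z})$. One exists because $g_0$ is onto.
\item The $i$-th symbol of $\vec{t}(m)$ and, for each $j$, the $i$-th symbol of $\boldsymbol{\omega}_j(g_j(F(\vec{z})))$.
\item As probes, the labels which $m$ gives to the edges at $i$, each in its slot. Unused slots contain zero.
\end{itemize}

\noindent\emph{Decoder operations:}
Among all output sequences which $W$ can produce under this encoder, the decoder finds one nearest to the received sequence in Hamming distance. It declares a message which produces that sequence.

\smallskip
\noindent\emph{Error analysis:}

\begin{claim}\label{claim:distance}
If $\vec{y}$ and $\vec{y}'$ are possible outputs of $W$ for messages $m\neq m'$, then $d_H(\vec{y},\vec{y}')\geq3\zeta n$.
\end{claim}
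\begin{IEEEproof}
Let $J$ be the set of times at which $\vec{y}$ and $\vec{y}'$ differ, and suppose that $|J|<3\zeta n=\eta n/(4D)$. Call an edge of $\cG_n$ \emph{mixed} if its ends have different modes in $\vec{y}$.

Consider a mixed edge with both ends outside $J$, with modes $j\neq j'$. Its labels under $m$ and $m'$ are both $j$-confusable and $j'$-confusable. Their distance is thus divisible by $p_jp_{j'}>N$, so they are equal. It follows that there are fewer than $\eta n/4+D|J|<\eta n/2$ mixed edges.

If every mode occurred at most $n/2$ times, then~\eqref{eq:expander} would give at least $n/2$ mixed edges. So some mode $j$ occurs more than $n/2$ times. By~\eqref{eq:expander} applied to the remaining times, there are fewer than $\eta n/2$ of those. Hence the set $I$ of times outside $J$ with mode $j$ has more than $(1-\eta)n$ elements.

The $j$-th tag words of the two transmissions agree on $I$, so they are the same word. Therefore the two transmissions use the same sequence $\boldsymbol{\xi}$ of mode-$j$ addresses. For $i\in I$, the received register holds both $t_i(m)$ and $t_i(m')$ at address $\xi_i$. The two data words thus agree on $I$, which contradicts $m\neq m'$.
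\end{IEEEproof}

By Claim~\ref{claim:distance}, the decoder is correct whenever the noise in $W^\zeta$ replaces fewer than $3\zeta n/2$ outputs. The opposite event has exponentially small probability, uniformly in the message and the state sequence. Thus $C_d(W^\zeta,P)\geq R_0+G$, and Theorem~\ref{thm:transfer} is proved.

\subsection{Proof of Theorem~\ref{thm:images}}

A \emph{test} consists of a finite set $\Gamma$, a finite subset $\cK$ of the free group on $\Gamma$, and a family $\cF$ of subsets of $\cK$. An \emph{action} on $[n]$ is a choice of permutations $\pi_\gamma$, $\gamma\in\Gamma$, extended to the free group by $\pi_{ww'}=\pi_w\circ\pi_{w'}$. A point $i\in[n]$ \emph{passes} if
\[
\{w\in\cK:\pi_w(i)=i\}\in\cF ,
\]
and \emph{fails} otherwise. We use the following theorem of Bowen, Chapman, Lubotzky and Vidick~\cite{bclv} and Bowen, Chapman and Vidick~\cite{bcv}, which strengthens~\cite{mip}.

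\begin{theorem}[\cite{bclv,bcv}]\label{thm:bclv}
Given a Turing machine, one can compute a test and a rational $\mu>0$ with the following properties. If the machine halts, there is an action on a finite set in which every point passes. If it does not halt, then in every action on a finite set at least a fraction $\mu$ of the points fail.
\end{theorem}

A subgroup test in~\cite{bclv} draws one of finitely many such conditions at random. We require all conditions of positive probability at once, which preserves both conclusions.

By enlarging $\cK$ and letting $\cF$ ignore the new words, we may assume that $\cK$ contains the identity $1$, contains $\Gamma$, and is closed under prefixes of reduced words. We delete from $\cF$ the sets which do not contain $1$. If nothing remains, the machine does not halt, and we use instead the test with $\cK=\{1,\gamma,\gamma^2\}$ and $\cF=\{\{1,\gamma\}\}$, which every point fails. So we may assume that $\cF$ is non-empty.

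\smallskip
\noindent\emph{The image system:}
Let $h:=2|\Gamma|$, and choose $\ell$ with $2^\ell>2|\cK|$. A \emph{table} is an array of $h$ bits indexed by $\Gamma\times\{0,1\}$. A letter of $\cU$ consists of
\begin{itemize}
\item four tables $a,b,a',b'$;
\item \emph{mask} bits $q_{\nu,w}$, for $0\leq\nu\leq\ell$ and $w\in\cK$;
\item a set $\Lambda\in\cF$.
\end{itemize}
Write $q:=q_{0,1}$, and define the \emph{colours} $c_w:=(q_{\nu,w}\oplus q_{0,w})_{\nu\in[\ell]}$. A letter is required to satisfy, for every $w\in\cK$,
\begin{equation}\label{eq:rule}
w\in\Lambda\ \Longrightarrow\ q_{0,w}=q_{0,1},\qquad\qquad
w\notin\Lambda\ \Longrightarrow\ c_w\neq c_1 .
\end{equation}
The map $g_0$ returns $(a,b,q)$. It is onto $\cV:=\{0,1\}^{2h+1}$, because $\cF$ has a member and that member contains $1$.

For $\gamma\in\Gamma$, a \emph{$\gamma$-pair} is a pair $(u,u')$ of functions of the letter of the form
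\[
(q_{\nu,w},\,q_{\nu,w\gamma})\qquad\text{or}\qquad(q_{\nu,w}\oplus1,\,q_{\nu,w\gamma}\oplus1),
\]
where both $w$ and the group element $w\gamma$ lie in $\cK$. The views and their budgets are as follows. We pad the views with zeros to a common length $\beta$, and let $k$ be their number.
\[
\begin{array}{clc}
 & \text{view} & \text{budget}\\ \hline
\text{V1} & (a,a') & h\\
\text{V2} & (b,b') & h\\
\text{V3} & (a\oplus b',\ a'\oplus b) & h\\
\text{V4} & (\Lambda,c_1) & 0\\
\text{V5} & \text{all the mask bits} & 1\\
\text{V6} & \big(q,\ a(\gamma,u),\ a'(\gamma,u')\big),\ \text{one for each $\gamma$ and each $\gamma$-pair }(u,u') & 2
\end{array}
\]
For a sequence $\vec{a}$ of $n$ tables and $\vec{u}\in\{0,1\}^n$, write $\vec{a}[\gamma,\vec{u}]:=(a_i(\gamma,u_i))_{i\in[n]}$ for the entries selected by $\vec{u}$.

The rest of the proof has two parts:
\begin{itemize}
\item[(a)] an action in which every point passes gives a $0$-solution;
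\item[(b)] for a computable $\epsilon>0$, an $\epsilon$-solution gives an action in which less than a fraction $\mu$ of the points fail.
\end{itemize}

\noindent\emph{Part (a):}
Let the action be on $[n]$. The graph which joins $i$ to $\pi_w(i)$, for $w\in\cK$ and $\pi_w(i)\neq i$, has maximum degree at most $2|\cK|$. So it has a proper colouring $\chi=(\chi_1,\dots,\chi_\ell):[n]\to\{0,1\}^\ell$. Put $\chi_0:=0$. Define an invertible linear map $\Pi$ on sequences of tables by $(\Pi\vec{a})_i(\gamma,\cdot):=a_{\pi_\gamma(i)}(\gamma,\cdot)$. Given $(\vec{a},\vec{b},\vec{q})$, set
\[
\vec{a}':=\Pi\vec{a},\qquad\vec{b}':=\Pi^{-1}\vec{b},\qquad
(\vec{q}_{\nu,w})_i:=q_{\pi_w(i)}\oplus\chi_\nu(\pi_w(i)),\qquad
\Lambda_i:=\{w\in\cK:\pi_w(i)=i\}.
\]
Each $\Lambda_i$ lies in $\cF$. The colour $c_w$ at position $i$ is $\chi(\pi_w(i))$, so~\eqref{eq:rule} holds and we have a lift.

Views V1, V2 and V5 are functions of $\vec{a}$, $\vec{b}$ and $\vec{q}$ respectively, and V4 is constant. View V3 equals $(\vec{x},\Pi\vec{x})$ with $\vec{x}=\vec{a}\oplus\Pi^{-1}\vec{b}$. Finally, every $\gamma$-pair satisfies $u'_i=u_{\pi_\gamma(i)}$. Hence $\vec{a}'[\gamma,\vec{u}']$ is a fixed permutation of $\vec{a}[\gamma,\vec{u}]$, and each view V6 takes at most $2^{2n}$ values. The lift is a $0$-solution.

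\smallskip
\noindent\emph{Part (b):}
We need the following lemma, which is proved in the Appendix. It says that a relation which nearly preserves distances, and whose domain is close to most points, is near an isometry.

\begin{lemma}\label{lem:rigid}
There is an absolute integer constant $C_1\geq1$ with the following property. Let $\delta>0$, and let $\cL\subseteq\{0,1\}^n\times\{0,1\}^n$ be non-empty and satisfy
\begin{equation}\label{eq:approx}
\big|d_H(\vec{u},\vec{v})-d_H(\vec{u}',\vec{v}')\big|\leq\delta n\qquad\text{for all }(\vec{u},\vec{u}'),(\vec{v},\vec{v}')\in\cL .
\end{equation}
Suppose that a uniform vector has expected distance at most $\delta n$ from the set of first components of $\cL$. Then there are an isometry $\sigma$ and a function $\Delta$ on $\{0,1\}^n$, with average at most $C_1\delta n$, such that
\begin{equation}\label{eq:rigid}
\big|d_H(\vec{u},\vec{x})-d_H(\vec{u}',\sigma(\vec{x}))\big|\leq\Delta(\vec{x})\qquad\text{for all }(\vec{u},\vec{u}')\in\cL,\ \vec{x}\in\{0,1\}^n .
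\end{equation}
\end{lemma}

Choose $\delta$ to be the reciprocal of a positive integer, with
\begin{equation}\label{eq:delta}
2(\ell+1)|\cK|^2C_1\delta<\mu,\qquad\text{and put}\qquad\epsilon:=\frac{\delta^3}{42k^2}.
\end{equation}
Take an $\epsilon$-solution. We may assume that its length is $n\geq1/\epsilon$. Under this lift, all the sequences $\vec{a}',\vec{b}',\vec{q}_{\nu,w},\vec{c}_w,\boldsymbol{\Lambda}$ are functions of $(\vec{a},\vec{b},\vec{q})$. We first turn the budgets into exact dependencies on a large set.

\begin{claim}\label{claim:exact}
There are a value of $\vec{b}$ and a set $\Omega$ of pairs $(\vec{a},\vec{q})$, of density at least $2^{-\delta^3n/6}$, on which the following hold.
\begin{enumerate}[(i)]
\item Each of $\vec{a}$ and $\vec{a}'$ is a function of the other.
\item $\boldsymbol{\Lambda}$ and $\vec{c}_1$ are constant, and all the masks are functions of $\vec{q}$.
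\item For every $\gamma$-pair, $\vec{a}'[\gamma,\vec{u}']$ is a function of $(\vec{q},\vec{a}[\gamma,\vec{u}])$.
\end{enumerate}
\end{claim}
\begin{IEEEproof}
Let $(\vec{A},\vec{B},\vec{Q})$ be uniform. By~\eqref{eq:solution}, a view with budget $r$ has entropy at most $n(r+\epsilon)$. By V1, V2, V4 and V5, each of
\[
H(\vec{A}'|\vec{A}),\qquad H(\vec{B}'|\vec{B}),\qquad H(\boldsymbol{\Lambda},\vec{C}_1),\qquad H(\text{masks}\,|\,\vec{Q})
\]
is at most $\epsilon n$. From $\vec{A}'$ and V3 one recovers $\vec{B}$, and given also $\vec{B}'$ one recovers $\vec{A}$. Hence
\[
2hn\leq H(\vec{A}')+(h+\epsilon)n+H(\vec{B}'|\vec{B}).
\]
So $H(\vec{A}')\geq(h-2\epsilon)n$, and V1 gives $H(\vec{A}|\vec{A}')\leq3\epsilon n$.

For a $\gamma$-pair, $(\vec{Q},\vec{A})$ is determined by the masks, by $\vec{A}[\gamma,\vec{U}]$, and by the $(h-1)n$ unselected entries of $\vec{A}$. Thus $H(\vec{Q},\vec{A}[\gamma,\vec{U}])\geq(2-\epsilon)n$, and V6 gives
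\[
H\big(\vec{A}'[\gamma,\vec{U}']\,\big|\,\vec{Q},\vec{A}[\gamma,\vec{U}]\big)\leq2\epsilon n .
\]

The claim asserts at most $k$ dependencies of the form ``$E'$ is a function of $E$'', with $E$ possibly constant. We have shown that $H(E'|E)\leq3\epsilon n$ for each of them. Given $E$, list the values of $E'$ by decreasing conditional probability, and let $T$ be the rank of the actual value. Then $T$ is at most the reciprocal of that conditional probability, so $\bbE\log T\leq3\epsilon n$. On any set where $T$ is constant, $E'$ is a function of $E$.

By Markov's inequality, with probability at least $1/2$ all these ranks are at most $2^{6k\epsilon n}$. So they are all constant on some set of density at least
\[
2^{-6k^2\epsilon n-1}\geq2^{-7k^2\epsilon n}=2^{-\delta^3n/6}.
\]
Some value of $\vec{b}$ gives a section of this set with at least the same density.
\end{IEEEproof}

View $\Omega$ as a bipartite graph between the sequences $\vec{a}$ and the sequences $\vec{q}$. The next step is dependent random choice (see~\cite{fs}).

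\begin{claim}\label{claim:drc}
There is a set $\cQ\subseteq\{0,1\}^n$ with $|\cQ|\geq2^{(1-\delta^2)n}$ such that any two of its elements, equal or not, have at least $2^{(h-\delta)n}$ common neighbours.
\end{claim}
\begin{IEEEproof}
Pick $3/\delta$ sequences $\vec{a}$ independently and uniformly, and let $\cQ$ be the set of their common neighbours. By Jensen's inequality, $\bbE|\cQ|\geq2^{(1-\delta^2/2)n}$. A pair with fewer than $2^{(h-\delta)n}$ common neighbours lies in $\cQ$ with probability at most $2^{-3n}$. So $\cQ$ contains such a pair with probability at most $2^{-n}$, and this event contributes at most $1$ to $\bbE|\cQ|$. Some outcome outside this event has $|\cQ|\geq2^{(1-\delta^2/2)n}-1\geq2^{(1-\delta^2)n}$.
\end{IEEEproof}

By Claim~\ref{claim:exact}(ii), each $\vec{q}\in\cQ$ determines all the masks on $\Omega$. Let $\cL_\gamma$ be the set of values $(\vec{u},\vec{u}')$ taken by all $\gamma$-pairs at all $\vec{q}\in\cQ$.

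\begin{claim}\label{claim:iso}
Each $\cL_\gamma$ satisfies~\eqref{eq:approx}.
\end{claim}
\begin{IEEEproof}
Let $(\vec{u},\vec{u}')$ and $(\vec{v},\vec{v}')$ arise from two elements of $\cQ$, and let $\vec{a}$ range over the common neighbours of these elements. By Claim~\ref{claim:exact}(i), both elements assign the same $\vec{a}'$ to $\vec{a}$, and $\vec{a}'$ takes at least $2^{(h-\delta)n}$ values.

Together, $\vec{a}'[\gamma,\vec{u}']$ and $\vec{a}'[\gamma,\vec{v}']$ occupy $n+d_H(\vec{u}',\vec{v}')$ distinct entries of $\vec{a}'$. By Claim~\ref{claim:exact}(iii), these entries are determined by the $n+d_H(\vec{u},\vec{v})$ entries of $\vec{a}$ which $\vec{u}$ and $\vec{v}$ select. Allowing the remaining entries of $\vec{a}'$ to be arbitrary, we get
\[
(h-\delta)n\leq\big(n+d_H(\vec{u},\vec{v})\big)+\big(hn-n-d_H(\vec{u}',\vec{v}')\big).
\]
Thus $d_H(\vec{u}',\vec{v}')\leq d_H(\vec{u},\vec{v})+\delta n$. The set $\cL_\gamma$ is closed under complementing both components. Complementing $\vec{v}$ and $\vec{v}'$ gives the reverse inequality.
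\end{IEEEproof}

From now on, let $\vec{Q}$ be uniform on $\cQ$, and let $\vec{Q}_{\nu,w}$ be the masks which it determines. Marton's transportation inequality~\cite{marton} states that any random $\vec{Q}\in\{0,1\}^n$ can be coupled with a uniform $\tilde{\vec{Q}}\in\{0,1\}^n$ so that $\bbE\,d_H(\vec{Q},\tilde{\vec{Q}})\leq\sqrt{n(n-H(\vec{Q}))}$. Here it gives
\begin{equation}\label{eq:coupling}
\bbE\,d_H(\vec{Q},\tilde{\vec{Q}})\leq\delta n .
\end{equation}
The first components of $\cL_\gamma$ include $\cQ$, because $(q_{0,1},q_{0,\gamma})$ is a $\gamma$-pair. By~\eqref{eq:coupling} and Claim~\ref{claim:iso}, Lemma~\ref{lem:rigid} applies to $\cL_\gamma$. It gives an isometry $\sigma_\gamma$, with permutation $\pi_\gamma$. These permutations are the required action.

Extend the isometries to the free group by $\sigma_{ww'}:=\sigma_{w'}\circ\sigma_w$. Then $\sigma_w(\vec{x})_i=x_{\pi_w(i)}\oplus o_{w,i}$ for some fixed bits $o_{w,i}$. By Claim~\ref{claim:exact}(ii), the vectors $\boldsymbol{\chi}_\nu:=\vec{Q}_{\nu,1}\oplus\vec{Q}$ are constant. Define the \emph{ideal masks} and their errors by
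\[
\tilde{\vec{Q}}_{\nu,w}:=\sigma_w(\tilde{\vec{Q}}\oplus\boldsymbol{\chi}_\nu),\qquad
e_{\nu,w}:=\bbE\,d_H(\vec{Q}_{\nu,w},\tilde{\vec{Q}}_{\nu,w}).
\]
Each ideal mask is uniform, and $e_{\nu,1}\leq\delta n$ by~\eqref{eq:coupling}. If $w,w\gamma\in\cK$, we apply~\eqref{eq:rigid} to $(\vec{Q}_{\nu,w},\vec{Q}_{\nu,w\gamma})\in\cL_\gamma$ and $\vec{x}=\tilde{\vec{Q}}_{\nu,w}$. Taking expectations gives
\[
|e_{\nu,w}-e_{\nu,w\gamma}|\leq C_1\delta n .
\]
This bound is symmetric, so it covers steps by $\gamma^{-1}$ as well. Since $\cK$ is closed under prefixes,
\begin{equation}\label{eq:errors}
e_{\nu,w}\leq|\cK|\,C_1\delta n\qquad\text{for all }\nu\text{ and all }w\in\cK .
\end{equation}

Let $i$ be a point which fails. Since the constant set $\Lambda_i$ lies in $\cF$, some $w\in\cK$ falls under one of two cases.

{\it Case I:} $w\in\Lambda_i$ and $\pi_w(i)\neq i$. The $i$-th bits of $\tilde{\vec{Q}}_{0,w}$ and $\tilde{\vec{Q}}_{0,1}$ are then independent and uniform. So the ideal masks violate~\eqref{eq:rule} at $i$ with probability $1/2$.

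{\it Case II:} $w\notin\Lambda_i$ and $\pi_w(i)=i$. Then $(\tilde{\vec{Q}}_{\nu,w}\oplus\tilde{\vec{Q}}_{0,w})_i=(\boldsymbol{\chi}_\nu)_i=(\tilde{\vec{Q}}_{\nu,1}\oplus\tilde{\vec{Q}}_{0,1})_i$ for every $\nu$. So the ideal masks always violate~\eqref{eq:rule} at $i$.

The actual masks always satisfy~\eqref{eq:rule}. In either case, therefore, some mask differs from its ideal at $i$ with probability at least $1/2$. By~\eqref{eq:errors} and~\eqref{eq:delta}, the number of points which fail is at most
\[
2\sum_{\nu,w}e_{\nu,w}\leq2(\ell+1)|\cK|^2C_1\delta n<\mu n .
\]
This proves part (b). The image system and $\epsilon$ are computable from the test and $\mu$, so Theorem~\ref{thm:images} follows from Theorem~\ref{thm:bclv}.

\section{Discussion and Conclusion}\label{sec:discussion}

Our construction uses both the part of the state which the encoder sees and the part which it does not see. It does not survive at either end of the range of state-myopic models.

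\emph{The encoder sees the whole state:} The capacity is then single-letter~\cite{ahl86}. In our converse, the hidden register entries are what make a large set of addresses costly, and the hidden vectors $e_\alpha$ are what limit the probes.

\emph{The encoder sees nothing:} If $|\cV|=1$, every lift has images of size one, and the image system is trivial. So our result does not decide whether the Shannon capacity of a graph is computable. It shows that zero-error capacity becomes uncomputable once the encoder has non-causal side information.

\emph{Randomness and feedback:} Each deterministic pair built above has positive capacity, since the encoder can put the same bit in every tag. By~\cite[Theorems~1 and~2]{bj}, its capacity under a stochastic encoder is therefore given by a single-letter formula. The zero-error feedback capacity of the associated Gel'fand-Pinsker channel is also single-letter~\cite{bl}. For these channels, either resource turns an uncomputable capacity into a finite optimization.

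We have shown that the deterministic coding problem left open in~\cite{bj} has no computable solution under the maximum probability of error criterion. Our alphabets grow with the Turing machine, and we do not know whether the result holds for a fixed observation alphabet, such as a single bit. We have excluded additive approximations but not approximation within a constant factor. The theorem also makes no claim about the average probability of error, or about observation channels all of whose rows are random.

\appendices
\section{Proof of Lemma~\ref{lem:rigid}}

We use the theorem of Friedgut, Kalai and Naor~\cite{fkn} in the following form (see~\cite[Sec.~2.5]{odonnell}). There is an absolute integer constant $C_0$ such that, if $g:\{0,1\}^n\to\{0,1\}$ and the squared Fourier coefficients of $(-1)^g$ of degree one sum to $1-\alpha$, then there are an index $j$ and a bit $o$ with
\[
\bbP\big(g(\vec{X})\neq X_j\oplus o\big)\leq C_0\alpha
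\]
for uniform $\vec{X}$.

For each $\vec{x}$, choose $(\hat{\vec{x}},\varphi(\vec{x}))\in\cL$ with $\hat{\vec{x}}$ as close to $\vec{x}$ as possible. Let $\vec{X}$ and $\vec{Y}$ each be uniform, with any joint distribution. By~\eqref{eq:approx}, the hypothesis on the first components, and the triangle inequality,
\begin{equation}\label{eq:mean}
\big|\bbE\,d_H(\varphi(\vec{X}),\varphi(\vec{Y}))-\bbE\,d_H(\vec{X},\vec{Y})\big|\leq3\delta n .
\end{equation}

Let $\lambda_r$ be the average, over $i\in[n]$, of the sum of the squared Fourier coefficients of $(-1)^{\varphi_i}$ of degree $r$. Then $\sum_r\lambda_r=1$. Obtain $\vec{Y}$ from $\vec{X}$ by flipping each bit independently with probability $(1-\rho)/2$. The two expectations in~\eqref{eq:mean} are then $\frac n2(1-\sum_r\lambda_r\rho^r)$ and $\frac n2(1-\rho)$. Therefore
\[
\Big|\sum_r\lambda_r\rho^r-\rho\Big|\leq6\delta .
\]
Taking $\rho=0$ gives $\lambda_0\leq6\delta$. Taking $\rho=1/2$ gives
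\[
\tfrac12-6\delta\leq\lambda_0+\tfrac12\lambda_1+\tfrac14(1-\lambda_1),
\]
so $\lambda_1\geq1-48\delta$. We apply the Friedgut-Kalai-Naor theorem to each $\varphi_i$. This yields a map $\sigma_0(\vec{x})_i=x_{j(i)}\oplus o_i$ with
\[
\bbE\,d_H(\varphi(\vec{X}),\sigma_0(\vec{X}))\leq48C_0\delta n .
\]

It remains to make $j(\cdot)$ a permutation. Let $J$ be the set of indices outside its image, and now obtain $\vec{Y}$ from $\vec{X}$ by flipping exactly the bits in $J$. Then $\sigma_0(\vec{X})=\sigma_0(\vec{Y})$, so~\eqref{eq:mean} gives $|J|\leq(96C_0+3)\delta n$. Changing $j(\cdot)$ at $|J|$ arguments makes it a permutation. The resulting isometry $\sigma$ satisfies
\[
\bbE\,d_H(\varphi(\vec{X}),\sigma(\vec{X}))\leq(144C_0+3)\delta n .
\]

Finally, apply~\eqref{eq:approx} to $(\vec{u},\vec{u}')$ and $(\hat{\vec{x}},\varphi(\vec{x}))$. With the triangle inequality, this gives~\eqref{eq:rigid} for
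\[
\Delta(\vec{x}):=\delta n+d_H(\vec{x},\hat{\vec{x}})+d_H(\varphi(\vec{x}),\sigma(\vec{x})).
\]
The average of $\Delta$ is at most $(144C_0+5)\delta n$, so the lemma holds with $C_1=144C_0+5$.

\end{document}
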